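# Sharp Limits on Returns to Capacity for the Nested Logit Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gallego and Topaloglu (2014) gave an example in which the optimal expected revenue under the nested logit model is not concave in the capacities of the nests. We determine how far this phenomenon can go. For a single nest with dissimilarity parameter $\gamma\in(0,1)$, we characterize all limits of the optimal revenue as a function of one or several cardinality limits on disjoint categories. With one limit, the only restrictions are that the revenue is nondecreasing and that multiplying the capacity by $t\ge1$ multiplies the revenue by at most $t^\gamma$. For any number of nests with parameters at most $\gamma$ and one positive integer limit per nest, the worst-case ratio between the concave envelope of the optimal revenue and the optimal revenue is exactly $1+\gamma(1-\gamma)^{(1-\gamma)/\gamma}$. We also find the exact worst-case ratios under space constraints, under several cardinality limits per nest, and under two variants of the model that let a customer leave a nest without a purchase. All worst cases are suprema over problem instances.

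---

Assortment models usually treat the capacity of a store or a product category as given. A firm that chooses these capacities needs to know how its optimal expected revenue responds to them. If the response is concave, then capacity has a shadow price, identical stores should receive equal capacities, and alternating between large and small assortments brings no gain. Gallego and Topaloglu (2014) solve the assortment problem under the nested logit model with a cardinality limit in each nest, and they point out that concavity can fail. In their example, one, two and three units of capacity yield revenues of about 5.36, 5.36 and 5.43. The middle value lies less than one percent below the chord, so the example leaves open whether concavity is always a good approximation.

In this paper, we find the exact extent of the failure. We write $Z(c)$ for the optimal expected revenue under the capacity vector $c$ and $\hat Z(c)$ for its concave envelope. The envelope is the revenue of a firm that may randomize its assortment and must respect the capacities only on average. It is also the Lagrangian bound obtained by charging for capacity. We call $\hat Z(c)/Z(c)$ the *concavity gap*.

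**Main Contributions.** Our first result concerns a single nest with $\gamma\in(0,1)$ whose products are partitioned into categories, each with its own cardinality limit. On a finite grid of capacities, a nonnegative function $f$ is a limit of optimal revenue functions if and only if $f^{1/\gamma}$ is a maximum of separable, nondecreasing, concave functions that vanish at zero. With one category, we also show that every finite sequence of positive numbers occurs exactly as the marginal returns of the second and later units of capacity. The characterization fails for the multinomial logit model, which has $\gamma=1$.

Our second result is the supremum of the concavity gap. Let
$$\kappa(\gamma)=1+\gamma(1-\gamma)^{(1-\gamma)/\gamma},\qquad b^*=(1-\gamma)^{-1/\gamma},$$
with $\kappa(1)=2$. In the table below, there are $m\ge2$ nests with dissimilarity parameters in $(0,\gamma]$, where $\gamma\le1$. The supremum is over the number of products, their data and the capacities. Cardinality limits are positive integers, and each product fits into its nest by itself.

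| Setting | Supremum of the gap |
|---|---|
| One cardinality limit per nest | $\kappa(\gamma)$ |
| One space limit per nest | $1+2\sup_{k=1,2,\dots}(k^\gamma-1)/k$ |
| Cardinality limits on $d$ disjoint categories per nest, $\gamma<1$ | $1+d(\kappa(\gamma)-1)$ if $d\le b^*$, otherwise $d^\gamma$ |
| One cardinality limit per nest, and a no purchase option in every nest | $2$ |
| One cardinality limit per nest, and a no purchase option in every nonempty nest | $m+1$ |

At $\gamma=1/2$, the first two values are $5/4$ and $3/2$. For these two rows, we obtain the exact supremum for every fixed number of products and capacity vector. The gap also matters without randomization. For $\gamma<1$, dividing a cardinality budget equally among identical nests can lose a factor arbitrarily close to $\kappa(\gamma)$, and no more. Under the multinomial logit model, it loses nothing. The last row concerns the extension in Section 1 of Gallego and Topaloglu (2014), under which no bound independent of the number of nests is possible.

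**Related Literature.** The closest work is the example in Section 4 of Gallego and Topaloglu (2014). We use their fixed point description of the optimal revenue, and our Lemma 1 is a variant of the subgradient argument in their Lemma 3. Rusmevichientong et al. (2010), Feldman and Topaloglu (2015), Xie (2016) and Segev (2022) give algorithms for logit models with given capacities. We are not aware of earlier work that characterizes the dependence on these capacities or determines the concavity gap under the nested logit model.

Chen et al. (2022) and El Housni et al. (2024) study randomized assortments under the multinomial logit model with fairness and covering requirements. Gallego and Berbeglia (2021) and El Housni and Hennebelle (2026) obtain factors of two for that model when comparing firms with different information or flexibility. Splitting a revenue into a threshold and an excess, as we do, is standard for prophet inequalities; see Samuel-Cahn (1984). So is the example that sets one popular product against many rarely purchased, expensive ones. We adapt it in Sections 4 to 6.

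Maxima of additive functions are known as XOS or fractionally subadditive functions; see Lehmann et al. (2006) and Feige (2009). It is classical that a nonnegative, nondecreasing function with nonincreasing average is within a factor of two of its concave envelope; see Bennett and Sharpley (1988). Widely separated weights and revenues are a common device in worst-case examples, as in Davis et al. (2014) and Berbeglia and Joret (2020). We use this device to show that one nest can produce the $\gamma$-th power of any fractionally subadditive function of the capacities.

**Organization.** Section 1 formulates the problem. Section 2 bounds the revenue of an assortment that violates the capacities. Section 3 characterizes the revenue of a single nest. Sections 4 and 5 treat cardinality and space constraints. Section 6 adds no purchase options to the nests, and Section 7 concludes.

## 1 Problem Formulation

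In this section, we define the model and the concavity gap. The nests are indexed by $M=\{1,\dots,m\}$ and the products in each nest by $N=\{1,\dots,n\}$. Product $j$ in nest $i$ has preference weight $v_{ij}>0$ and revenue $r_{ij}\ge0$, and at least one revenue is positive. Nest $i$ has dissimilarity parameter $\gamma_i\in(0,1]$, and the no purchase weight is $v_0>0$. For $S_i\subseteq N$, let
$$V_i(S_i)=\sum_{j\in S_i}v_{ij},\qquad R_i(S_i)=\frac{\sum_{j\in S_i}v_{ij}r_{ij}}{V_i(S_i)},$$
with $R_i(\emptyset)=0$. For $S=(S_1,\dots,S_m)$, let $W(S)=\sum_{i\in M}V_i(S_i)^{\gamma_i}$. The expected revenue and the no purchase probability are
$$\Pi(S)=\frac{\sum_{i\in M}V_i(S_i)^{\gamma_i}R_i(S_i)}{v_0+W(S)},\qquad P_0(S)=\frac{v_0}{v_0+W(S)}.$$
Rearranging the first expression gives, for every real $z$,
$$(v_0+W(S))\,(\Pi(S)-z)=\sum_{i\in M}V_i(S_i)^{\gamma_i}(R_i(S_i)-z)-v_0z.\tag{1}$$
Since $\gamma_i\le1$, deleting a product with zero revenue never lowers $\Pi$. In our examples, all products that we do not mention have zero revenue and can be ignored.

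Product $j$ in nest $i$ uses $w_{ij}>0$ units of capacity, and $w_i(S_i)=\sum_{j\in S_i}w_{ij}$. For $c\in\mathbb R_+^m$, define
$$Z(c)=\max\{\Pi(S):w_i(S_i)\le c_i\ \ \forall i\in M\},$$
$$\hat Z(c)=\max\{\mathbb E\,\Pi(S):\mathbb E\,w_i(S_i)\le c_i\ \ \forall i\in M\},$$
where the second maximum is over distributions of $S$.

The second problem is a linear program with right side $c$, so $\hat Z$ is concave, and clearly $\hat Z\ge Z$. Any concave function above $Z$ on $\mathbb R_+^m$ is bounded below, hence nondecreasing, and so lies above $\hat Z$ by Jensen's inequality. Thus $\hat Z$ is the concave envelope of $Z$. Linear programming duality gives
$$\hat Z(c)=\min_{\lambda\ge0}\max_S\Big\{\Pi(S)+\sum_{i\in M}\lambda_i(c_i-w_i(S_i))\Big\}.$$

We evaluate the gap in two settings. Under *cardinality constraints*, $w_{ij}=1$ and each $c_i$ is a positive integer. Under *space constraints*, we only require $w_{ij}\le c_i$. In both settings, $Z(c)>0$.

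## 2 Bounding the Revenue of Infeasible Assortments

In this section, we prove the inequality behind our upper bounds. Let $\mathcal C_i$ be the family of feasible assortments in nest $i$. We only assume that it contains the empty set and that the optimal revenue $Z$ over $\mathcal C_1\times\dots\times\mathcal C_m$ is positive. Write $[x]^+=\max\{x,0\}$ and $a(U)=\sum_{j\in U}a_j$, and define
$$h_i(S_i,z)=V_i(S_i)^{\gamma_i}\,[R_i(S_i)-z]^+ .$$

**Lemma 1** *For each $S_i\subseteq N$ and $z\ge0$, there are real numbers $\{a_j:j\in S_i\}$ such that $a(U)\le h_i(U,z)^{1/\gamma_i}$ for all $U\subseteq S_i$, with equality when $U=S_i$.*

*Proof.* We may assume $S_i\neq\emptyset$. The function $\phi(x)=([x-z]^+)^{1/\gamma_i}$ is convex. Let $\Lambda$ be an affine function with $\Lambda\le\phi$ and equality at $R_i(S_i)$, and set $a_j=v_{ij}\Lambda(r_{ij})$. Since $R_i(U)$ is a weighted average of revenues,
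$$a(U)=V_i(U)\,\Lambda(R_i(U))\le V_i(U)\,\phi(R_i(U))=h_i(U,z)^{1/\gamma_i},$$
with equality when $U=S_i$. □

We call $t\ge1$ an *overload factor* of $S_i$ if, for all real numbers $\{a_j:j\in S_i\}$, some feasible $U\subseteq S_i$ satisfies $t\,a(U)\ge a(S_i)$. A feasible assortment has overload factor one. Under a cardinality limit $c_i$, keeping the $c_i$ largest numbers shows that $\max\{1,|S_i|/c_i\}$ is an overload factor.

Let $g_i=\max_{U\in\mathcal C_i}h_i(U,Z)$. At $z=Z$, the maximum of the left side of (1) over feasible assortments is zero. The right side separates by nests, and the empty set is feasible in each nest. Hence, as in Lemma 1 of Gallego and Topaloglu (2014),
$$\sum_{i\in M}g_i=v_0Z.\tag{2}$$

Now let $t_i$ be an overload factor of $S_i$. Taking the numbers from Lemma 1 with $z=Z$, we obtain a feasible $U\subseteq S_i$ with
$$h_i(S_i,Z)^{1/\gamma_i}=a(S_i)\le t_i\,a(U)\le t_i\,g_i^{1/\gamma_i}.$$
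So the right side of (1) at $z=Z$ is at most $\sum_i t_i^{\gamma_i}g_i-v_0Z$, which is nonnegative by (2). Setting $\theta_i=g_i/(v_0Z)$ and dividing by $v_0+W(S)$ proves the following theorem.

**Theorem 2** *There are numbers $\theta_i\ge0$ with $\sum_{i\in M}\theta_i=1$ such that every assortment $S$ with overload factors $t_1,\dots,t_m$ satisfies*
$$\Pi(S)-Z\le P_0(S)\,Z\Big(\sum_{i\in M}\theta_it_i^{\gamma_i}-1\Big).$$
*In particular, $\Pi(S)\le Z\sum_{i\in M}\theta_it_i^{\gamma_i}$.*

## 3 Characterizing the Revenue of a Single Nest

In this section, we consider one nest and drop its index. The products are partitioned into categories $N_1,\dots,N_d$, and $Z(c)$ is the optimal revenue subject to $|S\cap N_\ell|\le c_\ell$ for all $\ell$. We view $Z$ as a function on the grid $B=\{0,1,\dots,K\}^d$ and allow any number of products.

Call a function on $B$ *basic* if it has the form $\sum_{\ell=1}^d\varphi_\ell(c_\ell)$, where each $\varphi_\ell$ is nondecreasing and concave with $\varphi_\ell(0)=0$. Let $\mathcal F_\gamma$ be the set of functions $f:B\to\mathbb R_+$ for which $f^{1/\gamma}$ is a maximum of finitely many basic functions.

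**Lemma 3** *For $\gamma\in(0,1]$, the function $Z$ belongs to $\mathcal F_\gamma$.*

*Proof.* Fix $c^*\in B$ and an assortment $S$ that is optimal at $c^*$. It suffices to find a basic function below $Z^{1/\gamma}$ that meets it at $c^*$. Take the numbers $a_j$ from Lemma 1 with $z=0$, and let $D=(v_0+V(S)^\gamma)^{1/\gamma}$. Define
$$\varphi_\ell(k)=\frac1D\max\{a(U):U\subseteq S\cap N_\ell,\ |U|\le k\}.$$
The maximum adds up to $k$ of the largest positive numbers, so $\sum_\ell\varphi_\ell(c_\ell)$ is basic.

For $c\in B$, let $U\subseteq S$ be the union of maximizers at $k=c_\ell$ for $\ell=1,\dots,d$. It is feasible at $c$ and $V(U)\le V(S)$, so
$$Z(c)^{1/\gamma}\ge\Pi(U)^{1/\gamma}\ge\frac{h(U,0)^{1/\gamma}}{D}\ge\frac{a(U)}{D}=\sum_{\ell}\varphi_\ell(c_\ell).$$
At $c=c^*$, the last expression is at least $a(S)/D=Z(c^*)^{1/\gamma}$. □

For the converse, we give each basic function its own tier of products. When $\gamma<1$, we can arrange that the heaviest offered tier makes all other tiers negligible.

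**Lemma 4** *Let $\gamma\in(0,1)$ and let $f\in\mathcal F_\gamma$ be nonzero. There is a sequence of instances along which $Z(c)\to f(c)$ for all $c\in B$ and $\min_SP_0(S)\to1$.*

*Proof.* Write $f(c)^{1/\gamma}=\max_{\tau=1,\dots,T}\sum_\ell\varphi_{\tau\ell}(c_\ell)$. Take a large number $L$ and set $v_0=L^T$. For every $\tau$, $\ell$ and $k\in\{1,\dots,K\}$ whose increment $\alpha=\varphi_{\tau\ell}(k)-\varphi_{\tau\ell}(k-1)$ is positive, create a product in category $\ell$ and tier $\tau$ with
$$\text{preference weight } L^\tau\alpha,\qquad\text{revenue } v_0L^{-\gamma\tau}.$$

Consider a nonempty assortment $S$. Let $\tau$ be its highest tier, and let $\alpha_S>0$ be the sum of the increments of its products in that tier. Since $\gamma<1$, as $L\to\infty$ we have
$$V(S)=L^\tau(\alpha_S+o(1)),\qquad\sum_{j\in S}v_jr_j=v_0L^{(1-\gamma)\tau}(\alpha_S+o(1)),\qquad\frac{V(S)^\gamma}{v_0}\to0.$$
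Therefore $P_0(S)\to1$ and
$$\Pi(S)=\frac{V(S)^{\gamma-1}\sum_{j\in S}v_jr_j}{v_0+V(S)^\gamma}\to\alpha_S^\gamma.$$

By concavity, the largest sum of increments in tier $\tau$ that is feasible at $c$ is $\sum_\ell\varphi_{\tau\ell}(c_\ell)$. Maximizing over the finitely many feasible assortments gives $Z(c)\to f(c)$. □

The zero function is also a limit, since we can scale all revenues down. Moreover, $\mathcal F_\gamma$ is closed. Indeed, each member needs only one basic function per point of $B$. Along a convergent sequence of members, these basic functions stay bounded, so a subsequence of them converges to basic functions. Lemmas 3 and 4 thus give the following characterization.

**Theorem 5** *Let $\gamma\in(0,1)$. A function on $B$ is a limit of optimal revenue functions of a single nest with parameter $\gamma$ if and only if it belongs to $\mathcal F_\gamma$.*

With one category, the condition is simple, and strict inequalities remove the need for a limit.

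**Corollary 6** *Let $\gamma\in(0,1)$ and $d=1$. A function $f$ belongs to $\mathcal F_\gamma$ if and only if $f(0)=0$, $f(1)\ge0$ and*
$$f(c)\le f(c+1)\le\Big(\frac{c+1}{c}\Big)^{\gamma}f(c),\qquad c=1,\dots,K-1.\tag{3}$$
*If, in addition, $f(1)>0$ and all inequalities in (3) are strict, then some instance has $Z(c)=f(c)$ for $c=0,\dots,K$.*

*Proof.* A basic function $\varphi$ is nondecreasing, and $\varphi(c)/c$ is nonincreasing. Maxima preserve both properties, which gives necessity. Conversely, (3) implies
$$f(c)^{1/\gamma}=\max_{\tau=1,\dots,K}f(\tau)^{1/\gamma}\min\{1,c/\tau\},\tag{4}$$
so $f\in\mathcal F_\gamma$.

For the last claim, identify $f$ with $(f(1),\dots,f(K))$. Choose a closed cube $Q$ centered at $f$, of radius $\eta>0$, whose points are all positive and satisfy (3). For $y\in Q$, apply the construction in Lemma 4 to the representation (4) of $y$, so that tier $\tau$ has $\tau$ products with increment $y_\tau^{1/\gamma}/\tau$.

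The resulting vector of optimal revenues $\Phi_L(y)$ is continuous in $y$. The increments are bounded above and away from zero on $Q$, so $\Phi_L(y)\to y$ uniformly on $Q$. For large $L$, the map $y\mapsto f+y-\Phi_L(y)$ therefore takes $Q$ into itself. By Brouwer's theorem it has a fixed point, at which $\Phi_L(y)=f$. □

Given any positive numbers $\delta_1,\dots,\delta_{K-1}$, the values $f(c)=F+\sum_{k<c}\delta_k$ for $c\ge1$ satisfy (3) strictly when $F$ is large. So some instance has $Z(c+1)-Z(c)=\delta_c$ for all $c=1,\dots,K-1$.

Theorem 5 is false for $\gamma=1$. By (4), the values $(1,2,2,8/3)$ at capacities one to four define a member of $\mathcal F_1$. Suppose they were a limit of optimal revenues, and let $S$ and $S'$ be optimal at capacities two and four. Theorem 2 gives
$$Z(2)-Z(1)\le P_0(S)\,Z(1),\qquad Z(4)-Z(3)\le P_0(S')\,Z(3)/3.$$
Hence $P_0(S)$ and $P_0(S')$ tend to one, and so does $P_0(S\cup S')$. It follows that $\Pi(U)=(1-o(1))\sum_{j\in U}v_jr_j/v_0$ for all $U\subseteq S\cup S'$. The sums over $S$ and $S'$ tend to $2$ and $8/3$, so one of the at most four products in $S'\setminus S$ contributes at least $1/6-o(1)$. Adding it to $S$ gives $Z(3)\ge13/6-o(1)$, a contradiction.

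## 4 Cardinality Constraints

In this section, we return to several nests and compute the worst-case gap under cardinality constraints.

### 4.1 One Limit in Each Nest

Fix $n$, the parameters $\gamma_i$ and integers $1\le c_i\le n$. Let
$$\delta=\max_{i\in M}\ \max_{k=c_i,\dots,n}\ \frac{c_i}{k}\Big(\Big(\frac{k}{c_i}\Big)^{\gamma_i}-1\Big).\tag{5}$$
For any assortment, the overload factor $t_i=\max\{1,|S_i|/c_i\}$ satisfies $t_i^{\gamma_i}\le1+\delta|S_i|/c_i$. Taking expectations in Theorem 2 and using $\mathbb E|S_i|\le c_i$, we get $\hat Z(c)\le(1+\delta)Z(c)$.

For a matching example, assume $m\ge2$. Let $(i,k)$ attain the maximum in (5), let $b=k/c_i$, and take $\rho>1$. Nest $i$ has $k$ products with weight one and revenue $\rho$. Another nest has one product with weight $H$ and revenue one. Set $v_0=(\rho-1)c_i^{\gamma_i}$. If we offer $s\le c_i$ products in nest $i$, then the right side of (1) at $z=1$ is $(\rho-1)(s^{\gamma_i}-c_i^{\gamma_i})$. Its maximum is zero, so $Z(c)=1$.

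With probability $1/b$, offer the $k$ products of nest $i$. Otherwise, offer only the product of weight $H$. This meets the limits on average. As $H\to\infty$, its expected revenue tends to
$$1+\frac1b\Big(\frac{\rho\,b^{\gamma_i}}{\rho-1+b^{\gamma_i}}-1\Big),\tag{6}$$
which tends to $1+\delta$ as $\rho\to\infty$.

Finally, for $\gamma<1$, differentiation shows that $(b^\gamma-1)/b$ is maximized over $b\ge1$ at $b^*$, with value $\kappa(\gamma)-1$. For $\gamma=1$, its supremum is one. Since $k/c_i$ can approximate any $b\ge1$ when $n$ and $c$ vary, we have proved the following theorem.

**Theorem 7** *Under cardinality constraints, $\hat Z(c)\le(1+\delta)Z(c)$, with $\delta$ given by (5). For every $m\ge2$, $n$, $c\in\{1,\dots,n\}^m$ and $\gamma_1,\dots,\gamma_m\in(0,1]$, the supremum of the gap over weights and revenues equals $1+\delta$. Its supremum over $n$ and $c$ as well is $\kappa(\max_i\gamma_i)$.*

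At the value $\gamma=0.37$ used by Gallego and Topaloglu (2014), the worst-case gap is about $1.168$. Moderate revenue ratios already give much of the worst case. For $\gamma=1/2$, $b=4$ and $\rho=3$, expression (6) equals $9/8$, while the supremum is $5/4$.

### 4.2 Several Limits in Each Nest

Suppose that each nest is partitioned into at most $d$ categories $N_{i\ell}$ with positive integer limits $c_{i\ell}$, and that $\hat Z$ imposes each limit on average. Assume $\gamma_i\le\gamma<1$ for all $i$.

Let $x_i=\sum_\ell|S_i\cap N_{i\ell}|/c_{i\ell}$. Then $t_i=\max\{1,x_i\}$ is an overload factor of $S_i$. Indeed, keeping up to $c_{i\ell}$ of the largest positive numbers in a category retains at least a fraction $1/t_i$ of the sum of its positive numbers. Define
$$\psi(x)=\begin{cases}1+(\kappa(\gamma)-1)\,x&\text{if }0\le x\le b^*,\\ x^\gamma&\text{if }x\ge b^*.\end{cases}$$
The linear piece is tangent to $x^\gamma$ at $b^*$. So $\psi$ is concave and increasing, and $\psi(x)\ge\max\{1,x\}^\gamma$. Since $\mathbb E\,x_i\le d$, Theorem 2 and Jensen's inequality give $\hat Z(c)\le\psi(d)Z(c)$.

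For the reverse direction, take one nest with parameter $\gamma$ and all $d$ limits equal to a large integer $q$. Let $b=\max\{d,b^*\}$ and $K=\lceil bq\rceil$. The function
$$f(c)=\Big(\max_{\ell=1,\dots,d}\max\{\min\{1,c_\ell\},\,c_\ell/q\}\Big)^\gamma\tag{7}$$
belongs to $\mathcal F_\gamma$, and $f(q,\dots,q)=1$.

Let $p=(q-1)/K$, so that $dp\le1$. For each $\ell$, with probability $p$, give $K$ units to category $\ell$ and none to the others. With the remaining probability, give one unit to the first category only. Each category receives at most $q$ units on average. By Lemma 4, the supremum of the gap is at least the expected value of $f$, which is
$$1+dp\,((K/q)^\gamma-1).$$
As $q\to\infty$, this tends to $1+d(b^\gamma-1)/b=\psi(d)$. This establishes the next theorem.

**Theorem 8** *Suppose that $\gamma_i\le\gamma<1$ for all $i$ and that each nest has positive integer cardinality limits on at most $d$ categories that partition it. The supremum of the gap is $\psi(d)$. It is approached by instances with one nest in which the no purchase probability of every assortment tends to one.*

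The same construction has a consequence that involves no randomization.

**Corollary 9** *Consider $m$ identical nests with parameter $\gamma\in(0,1)$ and one cardinality limit each. If $q$ is a positive integer and $c\in\mathbb Z_+^m$ satisfies $\sum_ic_i\le mq$, then $Z(c)\le\kappa(\gamma)\,Z(q,\dots,q)$. No smaller constant is valid for all such instances, $m$ and $q$.*

*Proof.* Permute the components of an optimal assortment at $c$ uniformly at random. The revenue is unchanged, and each nest uses at most $q$ units on average. Thus $Z(c)\le\hat Z(q,\dots,q)$, and Theorem 8 with $d=1$ gives the bound.

For tightness, take $f$ from (7) with $d=1$, and use $m=K-1$ copies of the nest from Lemma 4 with the same $v_0$. Since $W(S)/v_0\to0$, we have $Z(c)\to\sum_if(c_i)$. Give $K$ units to each of $q-1$ nests and one unit to each of the other $K-q$ nests, for a total of $mq$. The limiting ratio to the equal division is
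$$1+\frac{q-1}{K-1}\Big(\Big(\frac Kq\Big)^\gamma-1\Big),$$
which tends to $\kappa(\gamma)$ as $q\to\infty$. □

### 4.3 Comparison with the Multinomial Logit Model

As $\gamma\uparrow1$, the constants in Theorem 8 and Corollary 9 tend to $d+1$ and $2$, even when purchases are rare. The model with $\gamma=1$ behaves differently.

**Proposition 10** *Suppose that $\gamma_i=1$ for all $i$. If $P_0(S)\ge p$ for all $S$, where $p\in(0,1)$, then the gap under positive integer cardinality limits is at most $2-p$, for any number of disjoint categories. This constant is best possible. Moreover, the inequality in Corollary 9 holds with constant one.*

*Proof.* We may treat each category as a nest. Write $Z=Z(c)$, and let $G_i(k)$ be the sum of the $\min\{k,n\}$ largest numbers among $v_{ij}[r_{ij}-Z]^+$. This function is nondecreasing and concave, and (2) gives $\sum_iG_i(c_i)=v_0Z$. Since $r_{ij}\le Z+[r_{ij}-Z]^+$,
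$$\Pi(S)\le(1-p)Z+\frac1{v_0}\sum_{i\in M}G_i(|S_i|).$$
Jensen's inequality gives $\hat Z(c)\le(2-p)Z$.

For tightness, let $v_0=1$, $c=(1,1)$ and $0<\pi<1-p$. One nest has a product with weight $\pi/(1-\pi)$ and revenue one. The other has $k$ products with weight $\eta$ and revenue $1/\eta$. For small $\eta$, we have $P_0(S)\ge p$ for all $S$, and (1) gives $Z(c)\le1$. Offer the $k$ products with probability $1/k$ and the first product otherwise. The expected revenue is $1/(1+k\eta)+(1-1/k)\pi$. Now let $\eta\to0$, then $k\to\infty$ and $\pi\to1-p$.

For the last claim, take identical nests and $c=(q,\dots,q)$. If $\sum_i|S_i|\le mq$, then concavity gives $\sum_iG_i(|S_i|)\le v_0Z$. By (1), $\Pi(S)\le Z$. □

## 5 Space Constraints

In this section, we allow arbitrary space requirements $w_{ij}\le c_i$. Let
$$\sigma=\max_{i\in M}\ \max_{k=1,\dots,n}\ \frac{2(k^{\gamma_i}-1)}{k}.\tag{8}$$

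Partition $S_i$ into the smallest possible number $t_i$ of feasible parts, with $t_i=1$ if $S_i$ is empty. Then $t_i\le n$, and choosing the best part shows that $t_i$ is an overload factor. If $t_i\ge2$, then any two parts together use more than $c_i$ units. Averaging over pairs, as in the usual bin packing argument, gives $w_i(S_i)>t_ic_i/2$. In all cases, therefore,
$$t_i^{\gamma_i}\le1+\sigma\,w_i(S_i)/c_i.$$
Taking expectations in Theorem 2 yields $\hat Z(c)\le(1+\sigma)Z(c)$.

For a matching example, assume $m\ge2$ and let $(i,k)$ attain the maximum in (8). If $\sigma=0$, there is nothing to prove, so assume $k\ge2$. Use the products of Section 4.1 with $v_0=\rho-1$, and give each of the $k$ products in nest $i$ the space requirement $(1+\eta)c_i/2$, where $\eta\in(0,1)$. Only one of them fits, so $Z(c)=1$ by (1).

We can offer all $k$ products with probability $2/(k(1+\eta))$ and the product of weight $H$ otherwise. Letting $H\to\infty$, then $\rho\to\infty$ and $\eta\to0$, the expected revenue tends to $1+\sigma$. We obtain the following theorem.

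**Theorem 11** *Under space constraints, $\hat Z(c)\le(1+\sigma)Z(c)$, with $\sigma$ given by (8). For every $m\ge2$, $n$, positive $c$ and $\gamma_1,\dots,\gamma_m\in(0,1]$, the supremum of the gap over weights, revenues and space requirements $w_{ij}\le c_i$ equals $1+\sigma$.*

Small products bring the bound back toward the one for cardinality constraints.

**Proposition 12** *If $\gamma_i\le\gamma\le1$ and $w_{ij}\le\epsilon c_i$ for all $i$ and $j$, where $\epsilon\in(0,1)$, then the gap is at most $1+(\kappa(\gamma)-1)/(1-\epsilon)$.*

*Proof.* We claim that an infeasible $S_i$ has overload factor $t_i=w_i(S_i)/((1-\epsilon)c_i)$. Given numbers $a_j$, insert the products with $a_j>0$ in decreasing order of $a_j/w_{ij}$, stopping when the next one does not fit. If all of them fit, then the resulting set $U$ has $a(U)\ge[a(S_i)]^+$. Otherwise $w_i(U)>(1-\epsilon)c_i$, and the order of insertion gives $a(U)\ge[a(S_i)]^+w_i(U)/w_i(S_i)$. The claim follows in both cases.

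Take $t_i=1$ for feasible $S_i$. Since $t^\gamma\le1+(\kappa(\gamma)-1)t$ for $t\ge1$, every $S_i$ satisfies
$$t_i^{\gamma_i}\le1+\frac{\kappa(\gamma)-1}{1-\epsilon}\cdot\frac{w_i(S_i)}{c_i}.$$
The result follows by taking expectations in Theorem 2. □

## 6 No Purchase Options within the Nests

In this section, a customer may choose a nest and still leave without a purchase. Nest $i$ has a no purchase weight $v_{i0}>0$, and there are two ways to include it. Davis et al. (2014) use
$$V_i(S_i)=v_{i0}+\sum_{j\in S_i}v_{ij},\tag{9}$$
whereas the extension in Gallego and Topaloglu (2014) uses
$$V_i(S_i)=v_{i0}\mathbf 1(S_i\ne\emptyset)+\sum_{j\in S_i}v_{ij}.\tag{10}$$
The formulas for $R_i$, $W$ and $\Pi$ are unchanged, so (1) still holds. The two variants differ only in whether an empty nest attracts customers.

**Theorem 13** *Fix $m\ge1$ and $\gamma_1,\dots,\gamma_m\in(0,1]$, and impose one positive integer cardinality limit per nest. The supremum of the gap over $n$, $c$, weights and revenues is $2$ under (9) and $m+1$ under (10).*

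*Proof.* We begin with the upper bound under (10). The purchase probability of an offered product is $v_{ij}V_i(S_i)^{\gamma_i-1}/(v_0+W(S))$, which does not decrease when other products are removed. Given $S$, keep in each nest up to $c_i$ products with the largest contributions to $\Pi(S)$. The result is feasible and earns at least $\Pi(S)/\max\{1,x\}$, where $x=\sum_i|S_i|/c_i$. Hence $\Pi(S)\le(1+x)Z(c)$, and $\mathbb E\,x\le m$ gives the bound $m+1$.

Next, consider (9) and write $Z=Z(c)$. Let $D=v_0+\sum_iv_{i0}^{\gamma_i}$ and
$$C_i(y)=v_{i0}+y-v_{i0}^{\gamma_i}(v_{i0}+y)^{1-\gamma_i}.$$
This function is convex with $C_i(0)=0$. With $y=\sum_{j\in S_i}v_{ij}$, define
$$H_i(S_i)=V_i(S_i)^{\gamma_i}(R_i(S_i)-Z)+Zv_{i0}^{\gamma_i}=V_i(S_i)^{\gamma_i-1}\Big(\sum_{j\in S_i}v_{ij}r_{ij}-Z\,C_i(y)\Big).$$
The right side of (1) at $z=Z$ equals $\sum_iH_i(S_i)-DZ$. Let $\bar g_i$ be the maximum of $H_i$ over feasible assortments. Then $\bar g_i\ge H_i(\emptyset)=0$, and the argument for (2) gives $\sum_i\bar g_i=DZ$.

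Suppose that $H_i(S_i)>0$, and set $a_j=v_{ij}(r_{ij}-ZC_i(y)/y)$ and $t_i=\max\{1,|S_i|/c_i\}$. Some feasible $U\subseteq S_i$ has $t_i\,a(U)\ge a(S_i)>0$. Convexity gives $C_i(y')\le y'C_i(y)/y$ for $0\le y'\le y$, so
$$\bar g_i\ge H_i(U)\ge V_i(U)^{\gamma_i-1}a(U)\ge V_i(S_i)^{\gamma_i-1}a(S_i)/t_i=H_i(S_i)/t_i.$$
Thus $H_i(S_i)\le(1+|S_i|/c_i)\,\bar g_i$, which also holds when $H_i(S_i)\le0$. Since $v_0+W(S)\ge D$, identity (1) yields
$$\Pi(S)-Z\le\frac1D\sum_{i\in M}\bar g_i\frac{|S_i|}{c_i}.$$
Taking expectations gives $\hat Z(c)\le2Z$.

For the lower bound under (10), let all limits equal an integer $q\ge m$, and set $v_{i0}=1$ and $v_0=\eta$. Each nest has $q^2$ products with weight $\eta$ and revenue $1/(q\eta)$. The first nest has one extra product with weight $1/\eta$ and revenue one. A feasible $S_i$ satisfies $\sum_{j\in S_i}v_{ij}(r_{ij}-1)\le1=v_{i0}$, so $R_i(S_i)\le1$. Hence $Z(c)\le1$.

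For each $i$, with probability $p=(q-1)/q^2$, offer only the $q^2$ products of weight $\eta$ in nest $i$. With the remaining probability $1-mp$, offer only the extra product. The limits hold on average. As $\eta\to0$, these two kinds of assortments earn $q$ and $1$, so the expected revenue tends to $mpq+1-mp$. This tends to $m+1$ as $q\to\infty$.

For $m=1$, the two variants have the same revenue function, so this example gives the lower bound $2$ under (9). For larger $m$, add nests with zero revenues and let their no purchase weights tend to zero. □

## 7 Conclusions and Extensions

We determined how far the optimal revenue under the nested logit model can be from concave in the capacities. In the standard model, the upper bounds rest on the fractional subadditivity of $h_i^{1/\gamma_i}$. For a single nest with $\gamma<1$, the corresponding property of $Z^{1/\gamma}$ is, up to limits, the only restriction on the revenue function.

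Theorem 2 only compares an assortment with its subsets. The upper bounds in Theorems 7, 8 and 11 therefore remain valid when each product can be offered at one of finitely many prices, with a capacity consumption that does not depend on the price. We treat each pair of a product and a price as a separate item, as Gallego and Topaloglu (2014) do, and deleting items never assigns two prices to one product.

Our extremal instances use revenue ratios that grow without bound. Expression (6) gives a lower bound on the gap when the positive revenues are within a factor $\rho$ of each other, but we do not know the exact worst case as a function of both $\gamma$ and $\rho$. We also leave open the analogues of Theorem 5 for the multinomial logit model and for several nests.

## References

Bennett, C. and Sharpley, R. (1988), *Interpolation of Operators*, Academic Press, Boston, MA.

Berbeglia, G. and Joret, G. (2020), 'Assortment optimisation under a general discrete choice model: A tight analysis of revenue-ordered assortments', *Algorithmica* **82**, 681–720.

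Chen, Q., Golrezaei, N. and Susan, F. (2022), Fair assortment planning, arXiv:2208.07341.

Davis, J. M., Gallego, G. and Topaloglu, H. (2014), 'Assortment optimization under variants of the nested logit model', *Operations Research* **62**(2), 250–273.

El Housni, O., Feng, Q. and Topaloglu, H. (2024), Assortment optimization under the multinomial logit model with covering constraints, arXiv:2411.10310.

El Housni, O. and Hennebelle, U. (2026), A unified framework for assortment optimization and matching under MNL choice, arXiv:2610.35389.

Feige, U. (2009), 'On maximizing welfare when utility functions are subadditive', *SIAM Journal on Computing* **39**(1), 122–142.

Feldman, J. B. and Topaloglu, H. (2015), 'Capacity constraints across nests in assortment optimization under the nested logit model', *Operations Research* **63**(4), 812–822.

Gallego, G. and Berbeglia, G. (2021), The limits of personalization in assortment optimization, arXiv:2109.14861.

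Gallego, G. and Topaloglu, H. (2014), 'Constrained assortment optimization for the nested logit model', *Management Science* **60**(10), 2583–2601. Section and lemma numbers refer to the manuscript of September 11, 2013.

Lehmann, B., Lehmann, D. and Nisan, N. (2006), 'Combinatorial auctions with decreasing marginal utilities', *Games and Economic Behavior* **55**(2), 270–296.

Rusmevichientong, P., Shen, Z.-J. M. and Shmoys, D. B. (2010), 'Dynamic assortment optimization with a multinomial logit choice model and capacity constraint', *Operations Research* **58**(6), 1666–1680.

Samuel-Cahn, E. (1984), 'Comparison of threshold stop rules and maximum for independent nonnegative random variables', *Annals of Probability* **12**(4), 1213–1216.

Segev, D. (2022), 'Approximation schemes for capacity-constrained assortment optimization under the nested logit model', *Operations Research*, doi:10.1287/opre.2022.2336.

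Xie, T. (2016), A combinatorial algorithm for constrained assortment optimization under nested logit model, arXiv:1603.09014.
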